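\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\vbar}{\overline{v}}
\newcommand{\Dbar}{\overline{D}}
\newcommand{\ebar}{\overline{e}}

\begin{document}
\begin{center}{\Large\bf On the exact efficiency of mechanical systems}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Wolansky's efficiency of a self-propelled system of $N$ particles in $\R^d$ is studied. For the Lagrangian $|w|^\sigma$, $1<\sigma\neq2$, and $N\geq3$ equal masses, the optimal efficiency is computed and all optimal drivers are found. The least upper bound over all $N$ and all masses is also computed, and the distance of any given system from it is determined up to factors depending only on $\sigma$. This bound is attained for a countable dense set of exponents, and for no algebraic one. For radial, strictly convex $C^1$ Lagrangians, a necessary and sufficient condition is given for the efficiency to stay away from $1$.
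\end{abstract}

\section{Introduction}
\subsection{Motivation}
How much of a boat should be oar? Think of a body made of several parts, all resisted by the surrounding medium, which can advance only by moving these parts periodically against each other. If it throws half of itself backwards, the other half goes forwards at the same speed, and nothing is gained. If it throws only a tiny part, that part must move so fast that almost all the work is wasted. The best proportion lies somewhere in between.

It is not clear, however, that a division into ``oar'' and ``hull'' is the right idea at all. The parts might do better with three or more different velocities, or with sideways strokes. We show that, for identical parts and a power law of resistance, they cannot. Under quadratic drag, for instance, a body of many identical parts should use about $3.5\%$ of them as oars at each moment, and its efficiency is then about $7.9\%$.

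The model and the definition of efficiency are due to Wolansky [W1]. His main theorem states that a system on the line with Lagrangian $|w|^\sigma$, if it can move at all, has a most efficient periodic motion, whose efficiency is less than $1$. The proof is by compactness, and identifies neither the optimal value nor the optimal motion. According to its abstract, the journal version [W2] treats bodies in Euclidean space, shows that locomotion is possible in the non-quadratic case with at least three particles, and proves the existence of an optimal driver. We know of no later determination of the optimum. In the related model of a snake under isotropic Coulomb friction, Alben [Al] constructed motions which approach the natural upper bound for the efficiency.

\subsection{Objectives and outline of results}
Two questions are posed in [W1] for a general convex Lagrangian and studied there in the homogeneous case. Is the supremum of the efficiency equal to $1$? If it is smaller, is it attained? In Section~\ref{model} we answer the first for all radial, strictly convex $C^1$ Lagrangians. We also give an example in which the supremum is $1/2$ and no driver attains it.

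Section~\ref{homo} contains the main results, which concern $|w|^\sigma$ with $1<\sigma\neq2$, in any dimension. Theorem~\ref{equal} solves the problem completely for $N\geq3$ equal masses. Theorem~\ref{general} allows arbitrary masses. It replaces the bound $1$ by the best constant $E_\sigma$, estimates the gap to $E_\sigma$ from both sides, and decides whether some finite system attains $E_\sigma$. We do not obtain a closed formula for each individual choice of unequal masses.

\section{Description of the model}\label{model}
Consider $N\geq2$ particles in $\R^d$ with masses $m_i>0$, $\sum m_i=1$. We assume throughout that
\begin{equation}\label{L}
L(w)=\ell(|w|),\qquad \ell\in C^1[0,\infty)\ \text{strictly convex},\qquad \ell(0)=\ell'(0)=0 .
\end{equation}
A {\it driver} is an absolutely continuous path $\vec y=(y_1,\ldots,y_N):[0,1]\to(\R^d)^N$ with $\vec y(0)=\vec y(1)$. It gives the positions of the particles in the frame of the body. The velocity $\dot x(t)$ of this frame is the unique minimizer of $\xi\mapsto\sum m_iL(\dot y_i(t)+\xi)$. It depends continuously on the vectors $-\dot y_i(t)$ and lies in their convex hull, so it is integrable.

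Let $\vbar=x(1)-x(0)$. The absolute velocities $w_i=\dot y_i+\dot x$ satisfy
\begin{equation}\label{balance}
\sum_{i=1}^N m_i\nabla L(w_i(t))=0\ \ \text{a.e.},\qquad \int_0^1w_i\,dt=\vbar\ \ \text{for all } i .
\end{equation}
We call the first condition the {\it balance of forces}. Conversely, every integrable solution of (\ref{balance}) comes from a driver, namely $\dot y_i=w_i-\vbar$. So we may describe drivers by their velocities $w_i$.

\begin{definition}
The dissipation and the efficiency of a driver are
$$\Dbar=\int_0^1\sum_{i=1}^N m_iL(w_i)\,dt,\qquad e_L(\vec y)=L(\vbar)/\Dbar ,$$
with $e_L=0$ if $\vbar=0$ or $\Dbar=\infty$. The supremum of $e_L$ over all drivers is denoted by $\ebar_L$.
\end{definition}

Jensen's inequality gives $\ebar_L\leq1$. In [W1] the drivers are of class $C^1$, or $W^{1,\sigma}$ in the homogeneous case. Our statements about $\ebar_L$ hold for these classes too, since all our lower bounds come from piecewise linear drivers, which can be mollified.

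\begin{theorem}\label{convex}
Assume (\ref{L}) and let $\iota=\inf_{s>0}s\ell'(s)/\ell(s)\geq1$.
\begin{description}
\item{i)} $\ebar_L=1$ if and only if $\iota=1$ and $\max_i m_i<1/2$.
\item{ii)} If $d=1$, $\ell(s)=\sqrt{1+s^2}-1$ and the masses are $\frac12,\frac14,\frac14$, then $\ebar_L=\frac12$, and no driver attains this value.
\end{description}
\end{theorem}

\begin{proof}
i) Let $m_*=\min m_i$, and consider a driver with $\vbar=v\omega$, $v>0$, $|\omega|=1$. The function
$$B(w)=L(w)-\ell(v)-\ell'(v)(w\cdot\omega-v)$$
is nonnegative, and is at least $(\iota-1)\ell(v)$ where $w\cdot\omega\leq0$. By the balance of forces, at almost every time some particle has $w_i\cdot\omega\leq0$. Hence
$$\Dbar-\ell(v)=\int_0^1\sum m_iB(w_i)\,dt\geq m_*(\iota-1)\ell(v),$$
and $\ebar_L<1$ if $\iota>1$.

Next suppose that $m_1\geq1/2$. When $w_1\neq0$, the balance of forces in the direction of $w_1$ gives an index $j$ with $-\nabla L(w_j)\cdot w_1/|w_1|\geq\ell'(|w_1|)$. Then $|w_j|\geq|w_1|$ and $w_j\cdot w_1<0$, so $|w_1+w_j|\leq|w_j|+|w_1|/2$. It follows that $\sum m_i(|w_i|-w_i\cdot\omega)\geq m_*|w_1|/2$ a.e. Integration and Jensen's inequality give
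$$\Dbar\geq\ell\big((1+m_*/2)v\big)\geq(1+m_*/2)\,\ell(v),$$
and again $\ebar_L<1$.

For the converse, divide $[0,1]$ into equal intervals $I_1,\ldots,I_N$ and take
\begin{equation}\label{onebyone}
\dot y_i=s\,({\bf 1}_{I_i}-1/N)\,\omega,\qquad s>0 .
\end{equation}
Put $\ell_s(z)=\ell(sz)/\ell(s)$. On $I_i$ we have $w_i=s(1-\zeta_i)\omega$ and $w_j=-s\zeta_i\omega$ for $j\neq i$, where $\zeta_i\in[0,1]$ minimizes $m_i\ell_s(1-\zeta)+(1-m_i)\ell_s(\zeta)$. Thus $\vbar=\frac sN(1-\sum\zeta_i)\omega$.

If $\iota=1$, choose a sequence of values of $s$ with $\ell_s'(1)\to1$. Since $1-\ell_s'(1)(1-z)\leq\ell_s(z)\leq z$ on $[0,1]$, we get $\ell_s(z)\to z$ uniformly there. So $\zeta_i\to0$ whenever $m_i<1/2$. If this holds for all $i$, both $L(\vbar)/\ell(s)$ and $\Dbar/\ell(s)$ tend to $1/N$, and $\ebar_L=1$.

ii) We may assume $\vbar>0$. Since $\ell'$ is concave, the balance of forces gives $\ell'(w_1^+)\leq\ell'\big((w_2^-+w_3^-)/2\big)$, where $w^\pm$ are the positive and negative parts. Hence $\sum m_iw_i^-\geq w_1^+/2$, and $\int\sum m_i|w_i|\,dt\geq2\vbar$. Therefore $\Dbar\geq\ell(2\vbar)>2\ell(\vbar)$.

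On the other hand, let $s\to\infty$ in (\ref{onebyone}). Then $\zeta_1=1/2$ and $\zeta_2,\zeta_3\to0$, so $L(\vbar)/\ell(s)\to1/6$ and $\Dbar/\ell(s)\to1/3$.
\end{proof}

\section{Homogeneous Lagrangians}\label{homo}
From now on $L(w)=|w|^\sigma$ with $\sigma>1$ and $\sigma\neq2$. (For $\sigma=2$, (\ref{balance}) forces $\vbar=0$.) We write $e_\sigma$ and $\ebar_\sigma(\vec m)$ for $e_L$ and $\ebar_L$, and set
$$r=\frac1{\sigma-1},\qquad \phi(w)=|w|^{\sigma-2}w,\qquad \phi(0)=0 .$$
The balance of forces reads $\sum m_i\phi(w_i)=0$.

Suppose that at some instant a mass $\theta\in(0,1/2]$ has one velocity and the rest of the body has another. The forces balance exactly when these velocities are $\theta^{-r}z$ and $-(1-\theta)^{-r}z$ for some $z\in\R^d$. The mean velocity $u=\sum m_iw_i$ then satisfies
\begin{equation}\label{g}
|u|^\sigma=g(\theta)\sum m_i|w_i|^\sigma,\qquad
g(\theta):=\frac{\left|\theta^{1-r}-(1-\theta)^{1-r}\right|^\sigma}{\theta^{-r}+(1-\theta)^{-r}} .
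\end{equation}
For $\theta<1/2$ the two velocities are $a(\theta)u$ and $b(\theta)u$, where
\begin{equation}\label{ab}
a(\theta)=\frac{\theta^{-r}}{\theta^{1-r}-(1-\theta)^{1-r}},\qquad
b(\theta)=\frac{-(1-\theta)^{-r}}{\theta^{1-r}-(1-\theta)^{1-r}} .
\end{equation}

\begin{lemma}\label{unimodal}
The equation
\begin{equation}\label{cosh}
\cosh(rs)=r\cosh s
\end{equation}
has a unique positive root $s_\sigma$. Let $\theta_\sigma=1/(1+e^{2s_\sigma})$. Then $g$ is strictly increasing on $(0,\theta_\sigma]$ and strictly decreasing on $[\theta_\sigma,1/2]$, and
\begin{equation}\label{E}
E_\sigma:=g(\theta_\sigma)=(\sigma-1)\left|\frac{\sinh((1-r)s_\sigma)}{\cosh s_\sigma}\right|^\sigma<1 .
\end{equation}
The map $\sigma\mapsto\theta_\sigma$ is continuous and strictly decreasing on $(1,2)$ and on $(2,\infty)$.
\end{lemma}

\begin{proof}
The substitution $\theta=1/(1+e^{2s})$, $s>0$, gives
$$g=\frac{|\sinh((1-r)s)|^\sigma}{\cosh^{\sigma-1}(s)\,\cosh(rs)} ,$$
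so $\log g$ is strictly concave in $s$. With $X=\tanh s$ and $Y=\tanh rs$,
$$r\,\frac{d\log g}{ds}=(1-r^2)\coth((1-r)s)-X-r^2Y=\frac{(1-X^2)-r^2(1-Y^2)}{X-Y} .$$
This tends to $+\infty$ as $s\to0$, and to $|1-r^2|-1-r^2<0$ as $s\to\infty$. It vanishes exactly when (\ref{cosh}) holds. This proves the assertions on $s_\sigma$ and $g$. The inequality $E_\sigma<1$ is the strict Jensen inequality in (\ref{g}).

Finally, (\ref{cosh}) says that $z^{-1}\cosh z$ takes the same value at $s$ and at $rs$. This function is strictly convex on $(0,\infty)$ and tends to infinity at both ends. So each value above its minimum is taken at two points $z_-<z_+$. As the value increases, $z_-$ decreases and $z_+$ increases, continuously and strictly. For $r>1$ we have $s_\sigma=z_-$ and $r=z_+/z_-$. For $r<1$ we have $s_\sigma=z_+$ and $r=z_-/z_+$. The last assertion follows.
\end{proof}

\subsection{Main results}
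\begin{theorem}\label{equal}
Let $1<\sigma\neq2$, $d\geq1$, $N\geq3$ and $m_1=\cdots=m_N=1/N$. Then
$$\ebar_\sigma(\vec m)=G_N:=\max_{1\leq k<N/2}g(k/N),$$
and the set $K$ of maximizing integers $k$ is contained in $\{\lfloor N\theta_\sigma\rfloor,\lceil N\theta_\sigma\rceil\}$. A driver with $\vbar\neq0$ is optimal if and only if, at almost every time, there is $k\in K$ such that $k$ particles have velocity $a(k/N)\vbar$ and the others have velocity $b(k/N)\vbar$. Such drivers exist.
\end{theorem}

\noindent{\bf Remark:} Optimal motions are thus rectilinear in every dimension. The fast minority moves forwards if $\sigma<2$ and backwards if $\sigma>2$. For the example $\sigma=N=3$ of [W1], the optimal efficiency is $(17\sqrt2-24)/9\approx0.0046$.
\medskip

For arbitrary masses, write $m(S)=\sum_{i\in S}m_i$. Given a probability distribution $\lambda$ on the subsets $S$ of $\{1,\ldots,N\}$, let $\pi_i=\sum_{S\ni i}\lambda_S$. Define
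\begin{equation}\label{Delta}
\Delta(\vec m)=\min_\lambda\Big\{\sum_S\lambda_S\big(m(S)-\theta_\sigma\big)^2+\sum_{i=1}^N m_i(\pi_i-\theta_\sigma)^2\Big\} .
\end{equation}
This measures how well the particles can take turns in teams of mass $\theta_\sigma$, each serving for a fraction $\theta_\sigma$ of the time. It vanishes exactly when the sets of mass $\theta_\sigma$ contain a balanced family in the sense of [S].

\begin{theorem}\label{general}
Let $1<\sigma\neq2$ and $d\geq1$.
\begin{description}
\item{i)} There are $c,C>0$, depending only on $\sigma$, such that for all $N$ and all masses
$$c\,\Delta(\vec m)\leq E_\sigma-\ebar_\sigma(\vec m)\leq C\,\Delta(\vec m) .$$
The value $\ebar_\sigma(\vec m)$ is attained by a piecewise linear driver with at most $Nd+1$ pieces.
\item{ii)} $\Delta(\vec m)\leq\frac13\sum m_i^3$. In particular, $\sup_{N,\vec m}\ebar_\sigma(\vec m)=E_\sigma$.
\item{iii)} Some finite system attains $E_\sigma$ if and only if $\theta_\sigma$ is rational. This happens for a countable dense set of exponents $\sigma$, none of which is algebraic.
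\end{description}
\end{theorem}

\noindent{\bf Remark:} Formula (\ref{E}) gives $E_3=\frac14(2\sqrt3-3)^{3/2}$, $E_4=4/27$ and $E_{4/3}=(4/27)^{1/3}$. For $d=1$ and $\sigma=4/3$, the moment inequality behind the bound $\ebar_\sigma\leq E_\sigma$ is due to Pinelis [P]: $\mathbb EX^3\leq(4/27)^{1/4}(\mathbb EX^4)^{3/4}$ if $\mathbb EX\leq0$. The one for $\sigma=4$ follows from it by a change of measure.

\subsection{Relaxation}
We first drop the periodicity condition and consider a single instant. The key to Theorem~\ref{equal} is the following inequality.

\begin{lemma}\label{finite}
Let $N\geq3$, let $w_1,\ldots,w_N\in\R^d$ satisfy $\sum\phi(w_i)=0$, and let $u=\frac1N\sum w_i$. Then
$$|u|^\sigma\leq\frac{G_N}{N}\sum|w_i|^\sigma .$$
Equality holds if and only if, for some $k\in K$, $k$ of the vectors equal $a(k/N)u$ and the others equal $b(k/N)u$.
\end{lemma}

\begin{proof}
Put $f_i=\phi(w_i)$, so that $w_i=|f_i|^{r-1}f_i$. We have to maximize
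$$R(\vec f)=\frac{\left|\sum|f_i|^{r-1}f_i\right|}{\left(\sum|f_i|^{r+1}\right)^{r/(r+1)}}\qquad\text{subject to}\quad\sum f_i=0,\quad\vec f\neq0 .$$
By homogeneity the maximum is attained, and it is positive since $g(1/N)>0$. In view of (\ref{g}) and (\ref{ab}), it is enough to prove that the entries of every maximizer take only two values. Let $n=N-1$. We use one of two relaxations, according to the sign of
$$\kappa=(r-1)(n^r-rn-r+1).$$

\medskip\noindent{\it Case 1: $\kappa\leq0$.} Let $\rho_i=|f_i|$, and let $\tau=\rho_N$ be the largest of these numbers. Since $\tau\leq\sum_{i\leq n}\rho_i$, we may normalize $\sum_{i\leq n}\rho_i=n$, and then $1\leq\tau\leq n$. Subtracting $\tau^{r-1}\sum f_i=0$, we obtain
$$\Big|\sum_{i\leq N}|f_i|^{r-1}f_i\Big|\leq\sum_{i\leq n}\left|\rho_i^r-\tau^{r-1}\rho_i\right|\leq n\left|\tau^{r-1}-1\right| ,$$
because $|\rho^r-\tau^{r-1}\rho|$ is concave on $[0,\tau]$. Also $\sum_{i\leq n}\rho_i^{r+1}\geq n$, with equality only if $\rho_1=\cdots=\rho_n=1$. Hence
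$$R(\vec f)\leq Q(\tau):=\frac{n\,|\tau^{r-1}-1|}{(n+\tau^{r+1})^{r/(r+1)}} .$$
For $\tau>1$, logarithmic differentiation shows that $Q'(\tau)$ has the sign of
$$(r-1)^2n\tau^{-2}+r(r-1)-(r-1)\tau^{r-1} .$$
This expression is strictly decreasing in $\tau$, and equals $-\kappa/n\geq0$ at $\tau=n$. So $Q$ is strictly increasing on $[1,n]$.

The value $Q(n)$ is attained by $R$ when $f_1=\cdots=f_n$. Every maximizer therefore has $\tau=n$ and $\rho_1=\cdots=\rho_n=1$. Equality in the triangle inequality then gives $f_1=\cdots=f_n$.

\medskip\noindent{\it Case 2: $\kappa>0$.} Fix a unit vector $\omega$ and let
$$F(f)=\frac{|f|^{r-1}f\cdot\omega}{r-1}-\frac{|f|^{r+1}}{r+1} .$$
The maximum of $\sum F(f_i)$ over the dilations and orthogonal images of a given $\vec f$ is a positive constant times $R(\vec f)^{r+1}$. So it suffices to study the maximizers of $\sum F(f_i)$ subject to $\sum f_i=0$.

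We keep only the $\omega$-component of this constraint. For fixed $\xi=f\cdot\omega$, the derivative of $F$ with respect to $\rho=|f|$ is $\rho^{r-2}(\xi-\rho^2)$. The maximum over $\rho\geq|\xi|$ is thus attained only at $\rho=\sqrt\xi$ if $0<\xi<1$, and only at $\rho=|\xi|$ otherwise. Its value is
$$\Gamma(\xi)=\begin{cases}\dfrac{2\,\xi^{(r+1)/2}}{r^2-1},&0\leq\xi\leq1,\\[2ex]
\dfrac{|\xi|^{r-1}\xi}{r-1}-\dfrac{|\xi|^{r+1}}{r+1},&\text{otherwise.}\end{cases}$$
This function is continuous and tends to $-\infty$ as $|\xi|\to\infty$. So $\sum\Gamma(\xi_i)$ attains its maximum on the hyperplane $\sum\xi_i=0$.

We claim that {\it the coordinates of every maximizer take only two values, neither of them in $(0,1)$.} Granting this, the choice $f_i=\xi_i\omega$ shows that the two maximization problems have the same value. Any maximizer $\vec f$ of $\sum F(f_i)$ then projects to a maximizer $\vec\xi$ with $F(f_i)=\Gamma(\xi_i)$. This forces $f_i=\xi_i\omega$, and the lemma follows.

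To prove the claim, note that $\Gamma$ is $C^1$ away from $0$. With $p=(r-1)\Gamma'$ we have $p(1)=1$ and
\begin{equation}\label{derivatives}
\begin{array}{lll}
p(\xi)=\xi^{(r-1)/2},&\Gamma''(\xi)=\frac12\xi^{(r-3)/2}>0,&0<\xi<1,\\[1ex]
p(\xi)=|\xi|^{r-1}\big(r-(r-1)\xi\big),&\Gamma''(\xi)=r|\xi|^{r-1}\dfrac{1-\xi}{\xi}<0,&\xi\notin[0,1].
\end{array}
\end{equation}
Let $\vec\xi$ be a maximizer. The maximum is positive, so $\vec\xi\neq0$ and some coordinate is negative. No coordinate is zero. Indeed, if $r>1$ then $\Gamma'(0)=0$ while $\Gamma'>0$ on $(-\infty,0)$, and if $r<1$ then $\Gamma'(0)=-\infty$. In both cases the sum would increase if we slightly decreased a zero coordinate and increased a negative one by the same amount.

By the Lagrange condition, all the $p(\xi_i)$ have a common value $p_0$. The function $p$ is strictly monotone on each of $(-\infty,0)$, $(0,1]$ and $[1,\infty)$. So the claim holds unless some coordinate, say $\xi_1=\gamma$, lies in $(0,1)$.

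Suppose this happens. Then $p_0=\gamma^{(r-1)/2}>0$. No other coordinate lies in $(0,1)$, because $\Gamma$ is strictly convex there, and none equals $1$. So $j\geq1$ of the other coordinates have a common value $-\beta<0$, and the remaining $l=n-j$ have a common value $\tau>1$. We have
\begin{equation}\label{critical}
j\beta=\gamma+l\tau,\qquad \beta^{r-1}\big(r+(r-1)\beta\big)=\gamma^{(r-1)/2} .
\end{equation}

If $l=0$, then $\beta=\gamma/n$, and (\ref{critical}) becomes
$$n^r\gamma^{-(r-1)/2}=rn+(r-1)\gamma .$$
Since $\gamma<1$, this gives $n^r<rn+r-1$ when $r>1$, and the opposite inequality when $r<1$. Both contradict $\kappa>0$.

Now let $l\geq1$. Put $h_i=\Gamma''(\xi_i)$ and $T=-\sum_{i\geq2}1/h_i>0$. The second variation in the admissible direction $(T,1/h_2,\ldots,1/h_N)$ is $h_1T^2-T$. It cannot be positive, so
\begin{equation}\label{second}
\sum_{i=1}^N\frac1{h_i}\geq0 .
\end{equation}
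By (\ref{derivatives}), $rp_0/h_1=2r\gamma$, and $rp_0/h_i=(r-1)\xi_i+\xi_i/(1-\xi_i)$ for $i\geq2$. Using $\sum_{i\geq2}\xi_i=-\gamma$, we get
\begin{equation}\label{sum}
rp_0\sum_{i=1}^N\frac1{h_i}=(r+1)\gamma-\frac{j\beta}{1+\beta}-\frac{l\tau}{\tau-1} .
\end{equation}
The second equation in (\ref{critical}) gives $\beta^{r-1}<1$ if $r>1$, and $\beta^{r-1}>1$ if $r<1$. In either case $\beta<1$. The first equation gives $j\beta>2\gamma$, so $j\beta/(1+\beta)>\gamma$. Finally, $p(\tau)>0$ means that $\tau/(\tau-1)>r$. The right side of (\ref{sum}) is therefore less than $r\gamma-r<0$. This contradicts (\ref{second}) and proves the claim.
\end{proof}

For arbitrary masses we relax further, and allow any probability measure of velocities. From here on we abbreviate
$$\theta=\theta_\sigma,\qquad a=a(\theta_\sigma),\qquad b=b(\theta_\sigma).$$
Thus $ab<0$, $|b|<|a|$, $\theta a+(1-\theta)b=1$ and $\theta\phi(a)+(1-\theta)\phi(b)=0$. The letters $c,C$ denote positive constants depending only on $\sigma$.

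Given a unit vector $\omega$ and $\alpha\in\R$, set
$$\Psi(w)=E_\sigma|w|^\sigma-\sigma\,w\cdot\omega+\sigma-1+\alpha\,\phi(w)\cdot\omega .$$
If a probability measure $\nu$ on $\R^d$ has mean $v\omega$, finite moment $D=\int|w|^\sigma d\nu$, and $\int\phi\,d\nu=0$, then
\begin{equation}\label{identity}
\int\Psi\,d\nu=\big(E_\sigma D-|v|^\sigma\big)+\big(|v|^\sigma-\sigma v+\sigma-1\big).
\end{equation}
The last bracket is nonnegative and vanishes only at $v=1$. The next lemma follows the classical duality method for moment problems (see [K]).

\begin{lemma}\label{dual}
There is $\alpha$, depending only on $\sigma$, for which $\Psi\geq0$ and $\Psi$ vanishes exactly at $a\omega$ and $b\omega$. If $w^*$ is a point of $\{a\omega,b\omega\}$ nearest to $w$, then
\begin{equation}\label{coercive}
|w-w^*|+|\phi(w)-\phi(w^*)|\leq C\big(\Psi(w)^{1/2}+\Psi(w)\big).
\end{equation}
\end{lemma}

\begin{proof}
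Let $\psi(z)=\Psi(z\omega)$ for $z\in\R$. The minimum $\mu$ of $\psi$ is a finite concave function of $\alpha$, and tends to $-\infty$ as $|\alpha|\to\infty$. Choose $\alpha$ to maximize it, and let $Z$ be the compact set on which $\psi=\mu$.

By (\ref{identity}), $\theta\psi(a)+(1-\theta)\psi(b)=0$. So $\mu\leq0<\psi(0)$, and $0\notin Z$. The set $Z$ contains points of both signs, since otherwise a small change of $\alpha$ would increase $\mu$.

Take any two points of $Z$ with opposite signs. Give them the weights for which the forces balance, and call these weights $\theta'\leq1/2$ and $1-\theta'$. By (\ref{g}) and (\ref{identity}),
$$0\geq\mu=\big(E_\sigma-g(\theta')\big)D+\big(|v|^\sigma-\sigma v+\sigma-1\big)\geq0 .$$
Hence $\mu=0$, $v=1$ and, by Lemma~\ref{unimodal}, $\theta'=\theta$. This shows that $Z=\{a,b\}$.

For $z\neq0$,
$$\psi''(z)=(\sigma-1)|z|^{\sigma-4}z\,\big(\sigma E_\sigma z+\alpha(\sigma-2)\big).$$
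So $\psi''$ changes sign at any zero $z\neq0$, which is impossible at a minimum of $\psi$. Thus $\psi''(a)>0$ and $\psi''(b)>0$.

For $w=\rho\hat w$ with $\rho\geq0$ and $|\hat w|=1$, we have
$$\Psi(w)=\tfrac14|\hat w+\omega|^2\,\psi(\rho)+\tfrac14|\hat w-\omega|^2\,\psi(-\rho).$$
Since $|a|\neq|b|$, both $\psi(-a)$ and $\psi(-b)$ are positive. So $\Psi$ is positive except at $a\omega$ and $b\omega$, and grows quadratically near these two points. At infinity $\Psi\sim E_\sigma\rho^\sigma$.

Put $\delta=|w-w^*|$. We conclude that $\Psi\geq c\delta^2$ for $\delta\leq1$, and $\Psi\geq c\delta^\sigma$ for $\delta\geq1$. The constant is independent of $d$, because only $\rho$ and $\hat w\cdot\omega$ are involved. Since $\phi$ is smooth near $w^*\neq0$, the left side of (\ref{coercive}) is at most $C\delta$ in the first range, and it is at most $C\delta^\sigma$ in the second.
\end{proof}

\subsection{Proof of Theorem~\ref{equal}}
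The assertion on $K$ follows from Lemma~\ref{unimodal}. Given a driver with $\Dbar<\infty$, put $u(t)=\frac1N\sum w_i(t)$. By Jensen's inequality and Lemma~\ref{finite},
$$|\vbar|^\sigma\leq\int_0^1|u|^\sigma dt\leq G_N\Dbar .$$
The first inequality is an equality exactly when $u=\vbar$ a.e. The second is an equality exactly when the velocities have, at almost every time, the form given in Lemma~\ref{finite}. Together these are the conditions in the theorem.

To satisfy them, fix $k\in K$ and a vector $\vbar\neq0$, and divide $[0,1]$ into $N$ equal intervals. On the $j$-th interval give the particles $j+1,\ldots,j+k$ (mod $N$) the velocity $a(k/N)\vbar$, and give the others the velocity $b(k/N)\vbar$. The forces balance. Each particle belongs to the first group for a time $k/N$, so its displacement is $\vbar$. Thus (\ref{balance}) holds. \qed

\subsection{Proof of Theorem~\ref{general}}
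Write $\Delta=\Delta(\vec m)$, and note that $\Delta\leq2$.

\medskip\noindent{\it The lower bound for the gap.} It is enough to consider a driver with efficiency $e_\sigma\geq E_\sigma/2$. Scale it so that $\vbar=\omega$ is a unit vector. Applying (\ref{identity}) to the distribution of the velocities, we get
$$\eta:=\int_0^1\sum m_i\Psi(w_i)\,dt=\frac{E_\sigma}{e_\sigma}-1 .$$
Let $w_i^*(t)$ be as in Lemma~\ref{dual}, with ties decided in favor of $a\omega$, and let $S(t)=\{i:w_i^*(t)=a\omega\}$. Let $\lambda$ be the distribution of $S(t)$. By (\ref{balance}),
\begin{align*}
\big(m(S(t))-\theta\big)\big(\phi(a)-\phi(b)\big)\,\omega&=\sum m_i\big(\phi(w_i^*)-\phi(w_i)\big),\\
(\pi_i-\theta)(a-b)\,\omega&=\int_0^1(w_i^*-w_i)\,dt .
\end{align*}
Put $P(t)=\sum m_i\Psi(w_i(t))$. The first line, (\ref{coercive}) and the Cauchy--Schwarz inequality give $|m(S(t))-\theta|\leq C(P^{1/2}+P)$. The left side is also at most $1$, so $(m(S(t))-\theta)^2\leq CP(t)$. In the same way, the second line gives $(\pi_i-\theta)^2\leq C\int_0^1\Psi(w_i)\,dt$. Hence $\Delta\leq C\eta$, and $E_\sigma-e_\sigma=e_\sigma\eta\geq c\Delta$.

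\medskip\noindent{\it The upper bound for the gap.} We construct a driver along a line, so all velocities are scalars. Since the gap is at most $1$, we may assume that $\Delta$ is smaller than a suitable constant depending on $\sigma$.

Take a minimizer $\lambda$ in (\ref{Delta}). Divide $[0,1]$ into intervals of lengths $\lambda_S$, and let $S(t)=S$ on the interval belonging to $S$. Put $w_i^*(t)=a$ if $i\in S(t)$, and $w_i^*(t)=b$ otherwise. Define
$$w_i(t)=w_i^*(t)+\varepsilon_i+\zeta(t),\qquad\varepsilon_i=(a-b)(\theta-\pi_i),$$
where $\zeta(t)$ is the zero of the increasing function
$$\Phi_t(\zeta)=\sum m_i\,\phi\big(w_i^*(t)+\varepsilon_i+\zeta\big).$$
Then (\ref{balance}) holds with $\vbar=1+\int_0^1\zeta\,dt$. Also $|\varepsilon_i|\leq C$, $|\zeta|\leq C$ and $\sum m_i\varepsilon_i^2\leq C\Delta$.

Since $\Delta$ is small, the particles with $|\varepsilon_i|\leq|b|/2$ carry at least half of the mass. For these particles $|w_i^*+\varepsilon_i|\geq|b|/2$, so the difference quotient of $\phi$ between $w_i^*+\varepsilon_i$ and $w_i$ is at least $c$. For the other particles it is nonnegative. Therefore
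$$c\,|\zeta(t)|\leq|\Phi_t(0)|\leq C\Big(|m(S(t))-\theta|+\sum m_i|\varepsilon_i|\Big).$$
It follows that $\int\zeta^2dt\leq C\Delta$. In particular $\vbar\geq1/2$, and so $\Dbar\geq2^{-\sigma}$.

The function $\psi$ is smooth near its minima $a$ and $b$, where it vanishes, and the $w_i$ are bounded. Hence $\psi(w_i)\leq C(w_i-w_i^*)^2$. By (\ref{identity}),
$$E_\sigma\Dbar-\vbar^{\,\sigma}\leq\int_0^1\sum m_i\psi(w_i)\,dt\leq C\Delta .$$
Dividing by $\Dbar$ gives $E_\sigma-e_\sigma\leq C\Delta$.

\medskip\noindent{\it A piecewise linear optimum.} Let $\|\vec w\|^\sigma=\sum m_i|w_i|^\sigma$. Let ${\cal K}$ be the compact set of $\vec w\in\R^{Nd}$ with $\sum m_i\phi(w_i)=0$ and $\|\vec w\|\leq1$. For a driver with $\Dbar=1$ we have $\int\|\vec w\|\,dt\leq1$. Since ${\cal K}$ contains $0$, and contains $\vec w(t)/\|\vec w(t)\|$ when $\vec w(t)\neq0$, the point $(\vbar,\ldots,\vbar)=\int\vec w\,dt$ lies in the convex hull of ${\cal K}$.

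Choose a longest vector $v$ for which $(v,\ldots,v)$ lies in this compact hull. Then $\ebar_\sigma(\vec m)\leq|v|^\sigma$. By Carath\'eodory's theorem, $(v,\ldots,v)$ is a convex combination of at most $Nd+1$ points of ${\cal K}$. Use these points as velocities and their coefficients as durations. The resulting driver has $\vbar=v$ and $\Dbar\leq1$, so it is optimal. This completes the proof of i).

\medskip\noindent{\it Proof of ii).} We use a travelling wave, in the spirit of systematic sampling [M]. Divide the circle $\R/\mathbb Z$ into arcs of lengths $m_i$ with midpoints $z_i$, and let $S(t)=\{i:z_i\in(t,t+\theta]\}$. Then $\pi_i=\theta$ for all $i$.

Let $H$ be the periodic primitive of $\sum m_i\delta_{z_i}-dt$ which vanishes at the endpoints of the arcs. Then $m(S(t))-\theta=H(t+\theta)-H(t)$ a.e., and $\int H^2dt=\frac1{12}\sum m_i^3$. Hence $\Delta\leq\frac13\sum m_i^3$. For equal masses this bound tends to $0$ as $N\to\infty$.

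\medskip\noindent{\it Proof of iii).} If $\theta=k/N$, then $N\geq3$, and $N$ equal masses attain $E_\sigma$ by Theorem~\ref{equal}.

Conversely, suppose that $\ebar_\sigma(\vec m)=E_\sigma$. Then $\Delta=0$ by i). Let ${\cal F}$ be the support of a minimizer $\lambda$, so that $m(S)=\theta$ for all $S\in{\cal F}$. The linear system
$$\sum_{S\in{\cal F},\ S\ni i}\mu_S=1,\qquad i=1,\ldots,N,$$
has the real solution $\lambda_S/\theta$, and so it has a rational solution $\mu_S$. Multiplying by $m_i$ and summing, we get $\theta\sum\mu_S=1$. Thus $\theta$ is rational. By Lemma~\ref{unimodal}, the exponents with rational $\theta_\sigma$ form a countable dense subset of $(1,\infty)$.

Suppose, finally, that $\theta$ is rational and $\sigma$ is algebraic. Then $r$ is algebraic and $q=e^{2s_\sigma}=(1-\theta)/\theta>1$ is rational. Squaring (\ref{cosh}) gives
\begin{equation}\label{algebraic}
q^r+q^{-r}+2=r^2(q+q^{-1}+2),
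\end{equation}
so $q^r$ is algebraic. The Gelfond--Schneider theorem (see [B]) states that $q^r$ is transcendental whenever $q\neq0,1$ is algebraic and $r$ is algebraic and irrational. Hence $r=k/l$ with coprime positive integers $k\neq l$.

By (\ref{algebraic}), $q^r$ and $q^{-r}$ are the roots of a rational quadratic polynomial. Only the first is a root of $X^l-q^k$, so the quadratic is reducible and $q^r$ is rational. Since $k$ and $l$ are coprime, $q^{1/l}=A/B$ with coprime integers $A>B\geq1$. Now (\ref{algebraic}) reads
$$l^2(AB)^l(A^k+B^k)^2=k^2(AB)^k(A^l+B^l)^2 .$$
This equation is symmetric in $k$ and $l$, so assume that $k>l$. Then
\begin{equation}\label{integer}
l^2(A^k+B^k)^2=k^2(AB)^{k-l}(A^l+B^l)^2 .
\end{equation}
The number $A^k+B^k$ is prime to $AB$. So $AB$ divides $l^2$, which gives $l\geq2$ and $k\geq3$. For the same reason, $A^k+B^k$ divides $k(A^l+B^l)$.

Let $M=\gcd(A^k+B^k,A^l+B^l)$. Modulo $M$, the $k$-th and $l$-th powers of $AB^{-1}$ both equal $-1$. Hence $A\equiv\pm B$, and $M\leq A+B$. We obtain
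$$A^k+B^k\leq kM\leq k(A+B).$$
This fails for $k\geq4$, where $A^k\geq2^{k-1}A\geq2kA$. For $k=3$ we have $l=2$, and the inequality forces $A=2$, $B=1$. The two sides of (\ref{integer}) are then $324$ and $450$, a contradiction. \qed

\begin{center}{\bf References}\end{center}
\begin{description}
\item{[Al]} Alben, S.: {\it Efficient sliding locomotion with isotropic friction}, arXiv:1902.03163, 2019.
\item{[B]} Baker, A.: {\it Transcendental Number Theory}, Cambridge University Press, 1975.
\item{[K]} Kemperman, J.H.B.: {\it The general moment problem, a geometric approach}, Ann. Math. Statist. {\bf 39}, 93--122, 1968.
\item{[M]} Madow, W.G.: {\it On the theory of systematic sampling, II}, Ann. Math. Statist. {\bf 20}, 333--354, 1949.
\item{[P]} Pinelis, I.: {\it Relations between the first four moments}, arXiv:1111.6220, 2011.
\item{[S]} Shapley, L.S.: {\it On balanced sets and cores}, Naval Res. Logist. Quart. {\bf 14}, 453--460, 1967.
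\item{[W1]} Wolansky, G.: {\it On the mobility and efficiency of mechanical systems}, arXiv preprint, June 2005.
\item{[W2]} Wolansky, G.: {\it On the mobility and efficiency of mechanical systems}, ESAIM Control Optim. Calc. Var. {\bf 13}, \#4, 657--668, 2007.
\end{description}
\end{document}
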